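# The Networks on Which Transfers Make Self-Interested Learners Efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning systems increasingly delegate work to one another and pay for it. Scheid et al. (2025) showed that when these relations form a rooted tree, payments between neighbors lead self-interested bandit learners to maximize social welfare. They left general networks open. We determine exactly which principal–agent networks have this property, for contracts written on actions that both parties observe. If a contract mentions only the action of its recipient, the condition is that the underlying graph has no cycle. If rewards add over cliques and a contract may mention $k$ mutually linked players, the condition is that the graph is chordal with treewidth at most $k$. When the condition holds, all no-regret learners maximize welfare in the long run, and we give algorithms whose regret exponents do not depend on the depth. When it fails, there is a game in which no sequence of plays has both sublinear individual regrets and sublinear welfare regret, even if all rewards are known. Allowing transfers can then destroy almost all of the welfare.

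## 1 Introduction

A principal who pays a learning agent to perform a task rarely deals with that agent alone. The agent hires others, serves several clients, and shares suppliers with his competitors. Nobody coordinates the resulting network, and each participant must learn what her actions are worth and what her neighbors must be paid.

Scheid et al. (2025) asked whether local payments suffice to bring such learners to the social optimum. They proved that they do on a rooted tree, and presented this as a first step towards arbitrary decentralized structures. A rooted tree excludes shared suppliers and any dealings between two agents of the same principal. We therefore ask:

*On which networks, and with which contracts, does minimizing one's own regret maximize everyone's welfare?*

Three players already show the difficulty. A client gains $3/2$ if two suppliers both follow her specification. The suppliers can contract with each other, and together they save $1$ if exactly one of them departs from it. Compliance is efficient. However, the suppliers will choose whichever departure forfeits the smaller payment, so the client must pay $1$ to each, and she gives up. A single bonus of $1$, conditional on both actions, would have been enough. Efficiency thus depends jointly on the graph and on what a contract may mention.

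**Contributions and Techniques.** Our main result, Theorem 4.5, is a dichotomy governed by a combinatorial property that we call being *covered*.

- On a covered network, every subgame perfect equilibrium is efficient, and the welfare regret never exceeds the sum of the individual regrets.
- On any other network with $n$ players, there is a game in which the welfare regret or some individual regret is $\Omega(T/n^4)$ after $T$ rounds, whatever the players do.

The property reduces to acyclicity for contracts on one action, and to chordality with treewidth at most $k$ for additive rewards and contracts on $k$ actions. In both cases it is irrelevant who is the principal of whom.

We also show that no regret is attainable on every covered network. A player facing arbitrary later learners with total regret $R$ can secure regret $O(\sqrt{RT}+T^{2/3})$. If everyone runs a variant of the same algorithm, all regrets are $\tilde O(T^{3/4})$. A coordinated protocol achieves $O(T^{2/3})$ with purely local feedback. On rooted trees, the bound of Scheid et al. is $\tilde O(T^{1-1/(2d^2)})$ for a player at level $d$, the leaves being at level $1$.

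The proofs treat all later players as one agent with a price list. Chordality is what allows this list to be split into nonnegative local payments. When the splitting is impossible, we build a game in which a principal must pay more than once for the same concession.

## 2 Related Works

The closest work is Scheid et al. (2025), whose protocol and regret we extend. It builds on the two-player online Coase theorem of Scheid et al. (2024), which bounds welfare regret by the sum of the two individual regrets. Liu and Ratliff (2025) and Helou (2026) study other models with one principal and one learning agent. Östman et al. (2023) consider bandit learners on a directed acyclic graph who share a common reward. Liu et al. (2026) give learning dynamics for polymatrix games, with prescribed transfers that align each payoff with the welfare. In our setting, each payer is also judged on whether her payments serve her own interest.

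With complete information, several principals and one agent have efficient equilibria (Bernheim and Whinston, 1986), and all equilibria are efficient if offers are sequential (Prat and Rustichini, 1998). The latter is the star case of our positive result. Simultaneous offers can be inefficient when there are several principals and several agents (Prat and Rustichini, 2003), or when all players may pay one another (Jackson and Wilkie, 2005). Efficient equilibria can be recovered through several rounds of negotiation (Geffner et al., 2025), even on an arbitrary connected network if all actions are globally verifiable (Watson, 2024). We keep one round of offers and local verifiability. To our knowledge, the networks on which these suffice had not been characterized, even with known rewards.

Graph structure is also known to govern the exactness of linear relaxations (Wainwright and Jordan, 2004) and the existence of pricing equilibria (Candogan et al., 2018). Our splitting argument uses variable elimination (Bertelè and Brioschi, 1972) and the idea of collapsibility (Asmussen and Edwards, 1983). Our price update is a perceptron step, as in online inverse optimization (Bärmann et al., 2017). Communicating through actions is borrowed from multiplayer bandits (Boursier and Perchet, 2019).

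## 3 Setting

**Model.** The players $1,\dots,n$ are the vertices of a connected graph $G$. They choose actions in $\mathcal A=\{1,\dots,K\}$, with $K\ge2$. In each of $T\ge 2$ rounds they move in increasing order. The *agents* of $v$ are her later neighbors $C(v)$, and we write $N(v)=\{v\}\cup C(v)$. Every connected directed acyclic graph of principal–agent relations has this form. The restriction of an action profile $a$ to a set $S$ is $a^S$.

**Reward.** When the profile $A_t$ is played, $v$ receives $\theta^v(A_t)$ plus independent, centered, $1$-sub-Gaussian noise, where

$$\theta^v(a)=\sum_{S\in\mathcal F(v)}\theta^v_S(a^S),\qquad \sum_{S\in\mathcal F(v)}\|\theta^v_S\|_\infty\le1. \tag{1}$$

We treat two reward models.

- With *general rewards*, $\mathcal F(v)=\{N(v)\}$. This is the model of Scheid et al. (2025).
- With *additive rewards*, $\mathcal F(v)$ consists of the maximal cliques of the subgraph induced by $N(v)$. This includes sums of pairwise interactions between $v$ and her agents.

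The number of unknown parameters is $M=\sum_v\sum_{S\in\mathcal F(v)}K^{|S|}$. The social welfare is $W=\sum_v\theta^v$.

**Contracts.** A *clause* of $v$ is a nonempty set $S\subseteq C(v)$ contained in a member of $\mathcal F(w)$, where $w=\min S$. It lets $v$ promise $w$ an amount $\tau_S(a^S)\ge0$. With general rewards, this only requires that $v$ and $w$ both observe the actions in $S$. With additive rewards, it requires that $S$ be a clique.

Each player has an arbitrary fixed family of permitted clauses, which contains the singletons. Contracts are *individual* if only singletons are permitted. A *network* consists of the ordered graph, the reward model and these families. A *game* on it is a choice of $\theta$. The players know the network but not the game.

A move of $v$ is an action together with an *offer*, that is, one nonnegative function per permitted clause. Her utility $U^v$ is her mean reward, plus the payments she receives, minus those she makes.

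**Feedback.** Under *local feedback*, as in Scheid et al. (2025), a player sees the offers made to her before moving. She then sees her reward and her agents' actions. Under *public feedback*, she also sees every move as it is made. Rewards are always private.

**Extensive Form Game.** With known rewards and public moves, one round is a game of perfect information. An $\varepsilon$-subgame perfect Nash equilibrium ($\varepsilon$-SPNE) is a pure strategy profile in which no player, after any history, gains more than $\varepsilon$ by changing her move. An SPNE is a $0$-SPNE. For $\varepsilon>0$ such profiles exist by backward induction, because the mover's utility is bounded above. After the moves $h$ of her predecessors, $v$ can therefore count on

$$\mathrm{val}^v(h)=\lim_{\varepsilon\downarrow0}\ \inf\{U^v\text{ in an $\varepsilon$-SPNE of the subgame starting at }h\}.$$

**Regret Definition.** With $h_t^v$ the moves preceding $v$ in round $t$, we set

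$$R^v=\sum_{t=1}^T\big(\mathrm{val}^v(h^v_t)-U^v_t\big),\qquad R^{\rm sw}=\sum_{t=1}^T\big(\max W-W(A_t)\big).$$

The summands are denoted by $r^v$ and $r^{\rm sw}$. These quantities depend only on the moves played, so they make sense under either kind of feedback.

## 4 Algorithm and Results

**Optimal Incentives.** Fix a round and the offers of the players before $v$. We use the following functions of the action profile:

- $g^v$ is $\theta^v$ plus the payments promised to $v$. It depends only on $a^{N(v)}$.
- $L_v$ is $\sum_{w>v}\theta^w$ plus the payments promised by players before $v$ to players after $v$.
- $F_v=g^v+L_v$ is the joint payoff of $v,\dots,n$.

If $\tau^v$ is the total payment that $v$ promises, then $F_{v+1}=L_v+\tau^v$. Moreover $F_1=W$ and $F_{n+1}=0$. Define the *price list*

$$\Delta_v(b)=\max L_v-\max\{L_v(a):a^{C(v)}=b\}. \tag{2}$$

This is what the later players jointly lose if the agents of $v$ must play $b$. If $v$ could buy at these prices, she would earn

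$$\mu^v=\max\,(g^v-\Delta_v)=\max F_v-\max L_v .$$

Finally, let $\gamma_v=\max F_v-F_v(A)\ge0$, where $A$ is the profile played. In particular, $\gamma_1=r^{\rm sw}$.

**Lemma 4.1.** *On every network and in every round, $\mu^v-U^v\ge\gamma_v-\gamma_{v+1}$. Hence $\gamma_v\le\sum_{w\ge v}(\mu^w-U^w)$.*

**Covered Networks.** The issue is whether $v$ can buy at the prices $\Delta_v$. Let $G_v$ be the following graph on $\{v,\dots,n\}$. Player $v$ is joined to her agents, and two later players are joined if they lie in a common member of $\mathcal F(w)$ for some $w>v$. Recall that a graph is *chordal* if it has no chordless cycle of length at least four.

**Definition 4.2.** Player $v$ is *covered* if $G_v$ is chordal and every nonempty clique of $G_v$ inside $C(v)$ is contained in a permitted clause of $v$. The network is covered if all its players are.

**Lemma 4.3.** *Let $v$ be covered, and let $L$ be any sum of functions that each depend on the actions of one clique of $G_v-v$. Then the price list (2) built from $L$ is the total payment of some offer of $v$. This applies in particular to $L=L_v$.*

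**Lemma 4.4.** *Suppose that $v,\dots,n$ are covered, and consider any subgame starting at $v$.*

*(a) For $\varepsilon\ge0$, every $\varepsilon$-SPNE satisfies $\gamma_v\le c_v\varepsilon$ and $|U^v-\mu^v|\le c_v\varepsilon$, where $c_v$ depends only on $v$ and $n$. Hence $\mathrm{val}^v=\mu^v$.*

*(b) An SPNE exists.*

On a rooted tree, $\Delta_v(b)$ is the sum of the optimal incentives of Scheid et al. (2025), and $R^v$ is exactly their regret. We can now state the main result.

**Theorem 4.5.** *Consider any network.*

*(i) If it is covered, then every game has an SPNE, every SPNE maximizes welfare, and every sequence of plays satisfies*

$$R^{\rm sw}\le\sum_v R^v .$$

*(ii) If it is not covered, there is a game, whose rewards are sums of terms involving at most two actions, in which every sequence of plays satisfies*

$$R^{\rm sw}+3\sum_v\max(R^v,0)\ \ge\ \frac{T}{4n^3}.$$

*In this game no SPNE maximizes welfare, although the players can all have zero regret.*

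Part (ii) holds path by path. Randomization, communication and knowledge of the rewards cannot circumvent it.

**Corollary 4.6.** *The following statements hold for every order of the players.*

*(a) With individual contracts, in either reward model, the network is covered if and only if $G$ has no cycle.*

*(b) With additive rewards and all clauses of size at most $k$ permitted, it is covered if and only if $G$ is chordal and has treewidth at most $k$.*

Part (a) allows any number of principals per agent. Part (b) shows how to repair any network. Let $I$ be the graph joining players who lie in a common member of some $\mathcal F(v)$. Every game on the original network is additive on any supergraph of $I$. The treewidth of $I$ is the least $k$ for which some chordal supergraph has no clique of size $k+2$. Hence *the least clause size with which adding links to $I$ yields a covered additive network is exactly the treewidth of $I$.*

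**Our Algorithm.** It remains to attain small individual regrets. Prices now change with offers made elsewhere in the network, so they cannot be found once and for all by binary search.

In our algorithm PLUM (Price Lists Updated on Misses), a player keeps an estimate of the later players' rewards. She posts the whole resulting price list, with a small bonus $\eta$ for a target. If the target is missed, she corrects her estimate. To detect overpayment, she occasionally runs a *test*, in which she targets a profile whose posted price is zero. If any other price is too high, the later players prefer to collect it. Appendix A gives the details.

**Theorem 4.7.** *Consider a covered network with public feedback.*

*(i) Let $v$ run PLUM with $\eta\in(0,1]$. Let the other players use arbitrary policies, such that the payments promised by players before $v$ total at most $\Lambda$ at every profile. Then, for some $C$ polynomial in $M$ and $\Lambda$,*

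$$\mathbb E R^v\le C\Big(\eta T+\frac1{\eta^2}+\frac1\eta\sum_{w>v}\mathbb E R^w\Big).$$

*(ii) If every $v$ runs the cautious variant of PLUM with $\eta_v=(8n+8)^{-v}T^{-1/4}$, then all expected regrets, including $\mathbb E R^{\rm sw}$, are $O(T^{3/4}\log^2T)$. The constant depends only on $n$ and $M$.*

Given an upper bound $R$ on the later players' total expected regret, tuning $\eta$ in (i) yields $O(\sqrt{RT}+T^{2/3})$. For $R=T^\kappa$ with $1/3\le\kappa<1$, the exponent is $(1+\kappa)/2$. This is the exponent of the two-player lower bound of Scheid et al. (2025, Section 5). No assumption on regret over time windows is needed.

Public feedback can be dispensed with if the players follow a common protocol.

**Theorem 4.8.** *On every covered network there are policies using only local feedback such that, in every game and for every $v$,*

$$\mathbb E R^v=O\big((MT)^{2/3}+n^2M\log T\big),$$

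*with a universal constant. The expected welfare regret is at most $n$ times this bound.*

## 5 Final Remarks and Conclusion

**Transfers Can Hurt.** The loss in Theorem 4.5(ii) is small because the construction must fit every uncovered network. It can be nearly total, as the following sequential version of the AND–OR game of Hassidim et al. (2011) shows.

**Proposition 5.1.** *For every $B\ge3$ there is a game with nonnegative general rewards, two principals and $B$ common agents, with the following properties. Without transfers, no-regret learners reach the optimal average welfare $1+1/B$. With individual contracts, any play with $R^v\le o(T)$ for all $v$ has average welfare at most $3/B+o(1)$.*

**When Cycles Are Harmless.** Our counterexamples rely on departures that substitute for each other. If actions are complementary efforts that benefit the principals, the graph no longer matters. Recall that $f$ is supermodular if $f(a\vee a')+f(a\wedge a')\ge f(a)+f(a')$, with coordinatewise maximum and minimum.

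**Proposition 5.2.** *On any graph with individual contracts, the conclusions of Theorem 4.5(i) hold for every game in which each $\theta^v$ is supermodular and is nondecreasing in the actions of $C(v)$.*

**Conclusion.** Local transfers guarantee that individual learning leads to the social optimum exactly on covered networks. Several questions remain. We do not claim that the rates in Theorems 4.7(ii) and 4.8 are optimal, and the constant in the former is exponential in $n$. Our impossibility result concerns one round of nonnegative offers on jointly observed actions, and leaves room for richer institutions. Finally, as in Scheid et al. (2025), players minimize regret and do not try to manipulate future offers.

## Appendix A. Detailed Explanations on the Algorithms

**Confidence Bounds.** By (1), $\theta^v$ is linear in a $0/1$ feature vector of dimension at most $M$, with a parameter of norm at most $\sqrt M$. We use the following consequence of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11), applied with regularization $M$.

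From the rounds before $t$, player $v$ can compute a function $\bar\theta^v_t$ of $a^{N(v)}$ with the following guarantee. However the profiles are adaptively chosen, with probability at least $1-1/T$,

$$\bar\theta^v_t\ge\theta^v\ \text{ for all }t,\qquad \sum_{t\le T}(\beta^v_t)^2=O(M^3\log^2T), \tag{3}$$

where $\beta^v_t=\bar\theta^v_t(A_t)-\theta^v(A_t)$. We write $\bar g^v$ for $g^v$ with $\theta^v$ replaced by $\bar\theta^v_t$.

**PLUM.** Write $\sum_{w>v}\theta^w(a)=\langle\vartheta,\phi(a)\rangle$. Here $\vartheta$ lists the entries of the later players' reward tables, and the $0/1$ vector $\phi(a)$ marks the entries used at $a$. Player $v$ starts with $\hat\vartheta=0$ and proceeds as follows in each round.

1. Let $\hat L$ be $L_v$ with $\vartheta$ replaced by $\hat\vartheta$, and let $\hat\Delta$ be its price list.
2. With probability $\eta$, using a fresh coin, run a *test*: play any action and choose a target $b\in\mathcal A^{C(v)}$ with $\hat\Delta(b)=0$. Otherwise choose the action and the target $b$ that maximize $\bar g^v-\hat\Delta$.
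3. Offer $\tau^v(a)=\hat\Delta(a^{C(v)})+\eta\sum_{w\in C(v)}\mathbf 1\{a^w=b^w\}$, which Lemma 4.3 allows.
4. The round is a *miss* if $A^{C(v)}\ne b$. In that case let $\hat a$ maximize $\hat L$ subject to $\hat a^{C(v)}=b$. Add $\frac\eta M(\phi(A)-\phi(\hat a))$ to $\hat\vartheta$, and clip each coordinate to $[-1,1]$.

In the *cautious variant*, players announce their targets and tests. A player skips the update in step 4 whenever a later player tests or has a miss.

**The Protocol with Local Feedback.** It has three phases, and is cut off at round $T$.

1. *Exploration.* For $T_0=\lceil(MT)^{2/3}\rceil$ rounds, everyone plays uniformly at random and offers nothing. Let $\psi_1,\dots,\psi_{M_v}$ be a fixed basis of the linear span of the functions (1), orthonormal for the uniform distribution. Player $v$ estimates the $j$-th coefficient of $\theta^v$ by averaging her reward times $\psi_j(A_t)$. She clips each estimate to $[-1,1]$ and rounds it to a multiple of $1/T$. This defines $\hat\theta^v$.
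2. *Communication.* A player sends one bit per round to her principals by playing action $1$ or $2$. She sends it to her agents by offering $0$ or $1$ for action $1$. Everyone sends the table of all estimates she knows, and this is repeated $n$ times. After $O(nM\log T)$ rounds, everyone knows $\hat\theta$.
3. *Commitment.* In each remaining round, the players follow the SPNE of the game $\hat\theta$ constructed in the proof of Lemma 4.4(b), with a common tie-breaking rule.

## Appendix B. Proofs

**Proof of Lemma 4.1.** We have $U^v=g^v(A)-\tau^v(A)=F_v(A)-F_{v+1}(A)$. Therefore

$$\mu^v-U^v=\gamma_v-\gamma_{v+1}+(\max F_{v+1}-\max L_v).$$

The last term is nonnegative because $\tau^v\ge0$. Summing, with $\gamma_{n+1}=0$, gives the second claim. ∎

For a component $Q$ of $G_v-N(v)$, let $\partial Q\subseteq C(v)$ be the set of its neighbors outside $Q$.

**Lemma B.1.** *If $G_v$ is chordal, every $\partial Q$ is a clique of $G_v$, possibly empty.*

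**Proof.** Suppose that $y,z\in\partial Q$ are distinct and not adjacent. Take a shortest path from $y$ to $z$ with interior in $Q$. Together with $v$, it forms a chordless cycle of length at least four. ∎

**Proof of Lemma 4.3.** A clique of $G_v-v$ lies either inside $C(v)$ or inside $Q\cup\partial Q$ for a single component $Q$. With $a^{C(v)}=b$ fixed, we may thus maximize $L$ separately over each $a^Q$. Each maximum is a function of $b^{\partial Q}$. By Lemma B.1, $f(b)=\max\{L(a):a^{C(v)}=b\}$ is a sum of clique functions on the chordal graph that $G_v$ induces on $C(v)$.

We claim that for any sum $f$ of clique functions on a chordal graph, $\max f-f$ is a sum of *nonnegative* functions of nonempty cliques. We use induction on the number of vertices, the empty graph being trivial.

A nonempty chordal graph has a vertex $s$ whose closed neighborhood is a clique (Dirac, 1961). Write $f=f_1+f_2$, where $f_1$ collects the terms involving $s$. Put $f_1^*=\max_{b^s}f_1$ and $f'=f_1^*+f_2$. Then

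$$\max f-f=(f_1^*-f_1)+(\max f'-f').$$

The first term is nonnegative and depends only on the closed neighborhood of $s$. The function $f'$ is a sum of clique functions on the graph without $s$, so the induction hypothesis handles the second term.

Each resulting clique lies in a permitted clause, so the price list $\max f-f$ can be offered. Finally, $L_v$ has the required form, since each of its terms depends on a subset of a member of some $\mathcal F(w)$ with $w>v$. ∎

**Proof of Lemma 4.4.** Let $a^\star$ maximize $F_v$. Call an offer $\tau$ *exact for $a^\star$* if

$$L_v+\tau\le\max L_v\ \text{ everywhere, with equality at }a^\star. \tag{4}$$

In that case $g^v(a^\star)-\tau(a^\star)=\mu^v$.

Since $g^v$ depends only on $a^{N(v)}$, the profile $a^\star$ maximizes $L_v$ among the profiles that agree with it on $C(v)$. So $\Delta_v$ is exact for $a^\star$, and Lemma 4.3 makes it available. The rest of the proof uses only the existence of exact offers.

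*(a)* We argue by backward induction, with $c_{n+1}=0$ and $c_v=1+(n+1)c_{v+1}$. Let $\delta>c_{v+1}\varepsilon$. Suppose that $v$ plays her action in $a^\star$, makes an exact offer, and promises each agent an additional $\delta$ for his action in $a^\star$.

By (4), every profile that differs from $a^\star$ on $C(v)$ then falls at least $\delta$ short of $\max F_{v+1}$. The induction hypothesis gives $\gamma_{v+1}<\delta$. Hence all agents comply and $v$ earns at least $\mu^v-n\delta$.

Letting $\delta$ decrease to $c_{v+1}\varepsilon$, we see that her equilibrium utility satisfies $\mu^v-U^v\le(1+nc_{v+1})\varepsilon$. Lemma 4.1 then gives $\gamma_v\le c_v\varepsilon$ and $\mu^v-U^v\ge-c_{v+1}\varepsilon$.

*(b)* We attach a *plan* to the mover at each history. The plan of $v$ is a maximizer of $F_v$. A later player $w$ keeps her predecessor's plan if it maximizes $F_w$, and otherwise selects a maximizer by a fixed rule. Each player takes her action in her plan and makes an exact offer for it.

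After an exact offer by $w$, her plan maximizes $F_{w+1}$. So from any history the mover's plan is carried out, which gives $\gamma_w=0$ and $U^w=\mu^w$. If $w$ deviates, we still have $\gamma_{w+1}=0$, and Lemma 4.1 gives $U^w\le\mu^w$. ∎

An exact offer stays exact if each $\tau_S$ is set to zero away from the restriction of $a^\star$ to $S$. The proofs of Theorems 4.5 and 4.8 therefore also apply when each clause may reward only one recommendation, as in Scheid et al. (2025).

**Lemma B.2.** *Let $v$ be the last player who is not covered. Then either some clique of $G_v$ inside $C(v)$, of size at least two, lies in no permitted clause of $v$, or $G_v$ has a chordless cycle of length at least four through $v$.*

**Proof.** It suffices to show that $G_v-v$ is chordal. Player $n$ is covered, so $w=v+1$ exists and $G_w$ is chordal. With additive rewards, $G_v-v=G_w$.

With general rewards, $G_v-v$ is obtained from $G_w$ by making $N(w)$ a clique. Suppose that it has a chordless cycle of length at least four. The cycle cannot lie inside $N(w)$, so it meets a component $Q$ of $G_w-N(w)$.

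If the cycle also had a vertex outside $Q\cup\partial Q$, both arcs from that vertex to $Q$ would cross $\partial Q$. This would give a chord, by Lemma B.1. So the cycle lies in $Q\cup\partial Q$, where no edge was added. This contradicts the chordality of $G_w$. ∎

**Proof of Theorem 4.5.** Part (i) follows from Lemmas 4.1 and 4.4, since $\gamma_1=r^{\rm sw}$ and $r^w=\mu^w-U^w$ for every $w$.

For part (ii), let $v$ be the last player who is not covered. Write $x_w=\mathbf 1\{a^w\ne1\}$.

*Step 1: a penalty that is easy to escape.* We define a set $D\subseteq C(v)$ and a function $P\ge0$ of the later actions, according to the two cases of Lemma B.2.

In the first case, $D$ is the clique and

$$P=\Big(\sum_{u\in D}x_u-1\Big)^2=1-\sum_{u\in D}x_u+2\sum_{\{u,u'\}\subseteq D,\ u<u'}x_ux_{u'} .$$

In the second case, let the cycle be $v,q_0,\dots,q_\ell$. Put $D=\{q_0,q_\ell\}$ and

$$P=\mathbf 1\{x_{q_0}=x_{q_1}\}+\sum_{i=2}^{\ell}\mathbf 1\{x_{q_{i-1}}\ne x_{q_i}\}.$$

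Let $m=|D|\ge2$ and $s=\sum_{u\in D}x_u$. In both cases the following hold.

1. No permitted clause of $v$ contains $D$.
2. If $s=0$ then $P\ge1$, with equality when everyone plays $1$.
3. From any profile with $s=0$ and for any $u\in D$, one can reach $P=0$ without changing any action in $C(v)\setminus\{u\}$.

These are immediate in the first case. In the second, clauses are cliques of $G_v$, while $q_0$ and $q_\ell$ are not adjacent. Also, $P=0$ means that $x_{q_0}\ne x_{q_1}=\dots=x_{q_\ell}$, and none of $q_1,\dots,q_{\ell-1}$ belongs to $C(v)$.

*Step 2: the game.* Let $\lambda=1/(2n^2)$ and $c=1+\frac1{2(m-1)}$. Players before $v$ have zero reward, and

$$\theta^v=\lambda c\,(1-x_v)(1-s),\qquad \sum_{w>v}\theta^w=-\lambda P .$$

Every nonconstant term of $P$ involves a vertex or an edge of $G_v-v$, so it can be assigned to the reward of a later player. For each player, the sup norms of the terms add up to at most $\lambda n^2=1/2$. Thus (1) holds. Adding $1/2$ to all rewards would put them in $[0,1]$ without changing any regret.

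The optimal welfare is $\omega=\lambda(c-1)\ge1/(4n^3)$, and $W\le0$ whenever $s\ge1$.

*Step 3: an inequality for every round.* Consider arbitrary moves. Let $p$ be the amount paid by $v$, and $e$ the amount paid by players before $v$ to players after $v$. Put

$$X=\sum_{u<v}r^u,\qquad Y=X+r^v,\qquad Z=\sum_{w>v}r^w .$$

Each player $u\le v$ secures a nonnegative utility by playing action $2$ and offering nothing, so $\mathrm{val}^u\ge0$. Payments within a group cancel when utilities are summed. Hence

$$X\ge e\ge0,\qquad Y\ge p-\theta^v(A).$$

The later players are covered, so Lemmas 4.1 and 4.4 give $Z\ge\gamma_{v+1}\ge0$.

If $s\ge1$, then $Y\ge0$ and $r^{\rm sw}\ge\omega$.

Suppose that $s=0$. For $u\in D$, let $p_u$ be the amount that $v$ pays under clauses containing $u$. The change in property 3 raises the later rewards by at least $\lambda$ and forfeits at most $e+p_u$. Hence $\gamma_{v+1}\ge\lambda-e-p_u$. Property 1 gives $\sum_{u\in D}p_u\le(m-1)p$. Averaging over $u$, we obtain

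$$p\ \ge\ \frac m{m-1}\,(\lambda-e-\gamma_{v+1})\ \ge\ \frac{m\lambda}{m-1}-2X-2Z. \tag{5}$$

Since $\theta^v(A)\le\lambda c$, it follows that $Y+2X+2Z\ge\frac{m\lambda}{m-1}-\lambda c=\omega$.

In both cases $r^{\rm sw}+Y+2X+2Z\ge\omega$. Summing over the rounds gives

$$R^{\rm sw}+3\sum_{u<v}R^u+R^v+2\sum_{w>v}R^w\ \ge\ \frac T{4n^3}, \tag{6}$$

which implies the stated bound.

*Step 4: equilibria and zero regret.* On the path of an SPNE, every $r^u\le0$ by the definition of $\mathrm{val}^u$. By (6), that path is inefficient.

Now let players $1,\dots,v$ play action $2$ and offer nothing, and let the later players follow the SPNE of Lemma 4.4(b). The later players have zero regret. So do the players before $v$, for whom $g^u=0$.

It remains to check that $\mathrm{val}^v=0$ at this history, where $e=0$. In an $\varepsilon$-SPNE with $s\ge1$, we have $U^v\le0$. If $s=0$, the first inequality of (5) and Lemma 4.4(a) give $p>\lambda c$ for small $\varepsilon$, so again $U^v\le0$. ∎

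**Proof of Corollary 4.6.** *(a)* The graph $G_v-v$ has the same components as the subgraph of $G$ induced by the players after $v$. If $G$ has no cycle, the agents of each $v$ lie in distinct components. Neither case of Lemma B.2 can then occur, so the network is covered.

If $G$ has a cycle, let $v$ be its first player. Two agents of $v$ are connected in $G_v-v$. Take a path in $G_v-v$ that is shortest among those joining two distinct agents of $v$. Either it is an edge, which no singleton contains, or it forms with $v$ a chordless cycle of length at least four. So $v$ is not covered.

*(b)* Here $G_v$ is the subgraph of $G$ induced by $\{v,\dots,n\}$, and $G_1=G$. So all the $G_v$ are chordal exactly when $G$ is. Some $C(v)$ contains a clique of size $k+1$ exactly when $G$ has a clique of size $k+2$. Finally, the treewidth of a chordal graph is its largest clique size minus one. ∎

**Proof of Theorem 4.7.** By Lemma 4.4, $r^v=\mu^v-U^v$. We have $\mu^v\le1+\Lambda$ and $\hat\Delta\le M+\Lambda$. So in every round $r^v\le H$, where $H=2+2\Lambda+M+n$.

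*One round.* Let $\xi\in\{0,1\}$ indicate a test by $v$, and write $\gamma=\gamma_{v+1}$. We measure overpricing by

$$\rho=\big(\max(\hat\Delta-\Delta_v)-n\eta\big)_+ ,$$

which is determined before her coin is tossed. Note that

$$\max F_{v+1}\ge\max(L_v+\hat\Delta)=\max L_v+\max(\hat\Delta-\Delta_v).$$

In a test, any profile with $a^{C(v)}=b$ has $F_{v+1}(a)\le\max L_v+n\eta$. Thus, in every round,

$$\max F_{v+1}-F_{v+1}(a)\ge\xi\rho\quad\text{whenever }a^{C(v)}=b. \tag{7}$$

In particular, $\xi\rho\le\gamma$ when there is no miss.

Suppose that $v$ neither tests nor has a miss, and that $\bar\theta^v_t\ge\theta^v$. Then $A$ maximizes $\bar g^v-\hat\Delta$, and $\mu^v\le\max(\bar g^v-\hat\Delta)+\rho+n\eta$. Her bonuses cost at most $n\eta$, so

$$r^v\le\rho+2n\eta+\beta^v. \tag{8}$$

*The updates.* Let $\hat F=\hat L+\tau^v$. On a miss, $\hat F(\hat a)-\hat F(A)\ge\eta$, because $\hat a$ maximizes $\hat L+\hat\Delta$ and collects every bonus. Since $F_{v+1}-\hat F=\langle\vartheta-\hat\vartheta,\phi\rangle$, inequality (7) applied to $\hat a$ yields

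$$\langle\vartheta-\hat\vartheta,\phi(A)-\phi(\hat a)\rangle\ge F_{v+1}(A)-F_{v+1}(\hat a)+\eta\ge\xi\rho-\gamma+\eta .$$

We have $\|\phi(A)-\phi(\hat a)\|^2\le M$, and clipping does not increase the distance to $\vartheta$. An update therefore decreases $\|\vartheta-\hat\vartheta\|^2$ by at least $\frac{2\eta}M(\frac\eta2+\xi\rho-\gamma)$. This squared distance is initially at most $M$. Indexing now by rounds, we get

$$\sum_{\text{updates }t}\Big(\frac\eta2+\xi_t\rho_t-\gamma_{v+1,t}\Big)\le\frac{M^2}{2\eta}. \tag{9}$$

*Part (i).* Let $J$ be the number of misses. Combining (9) with (7) for the other rounds, and then using Lemma 4.1, gives

$$\frac\eta2J+\sum_t\xi_t\rho_t\le\frac{M^2}{2\eta}+\sum_{w>v}R^w .$$

Since $\mathbb E[\xi_t\rho_t]=\eta\,\mathbb E\rho_t$, we obtain

$$\mathbb E\Big[\frac J2+\sum_t\rho_t\Big]\le\frac{M^2}{2\eta^2}+\frac1\eta\sum_{w>v}\mathbb ER^w .$$

We bound $r^v$ by $H$ on tests, on misses, and when (3) fails. In the other rounds we use (8) and the Cauchy–Schwarz inequality. This gives

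$$\mathbb ER^v\le H(\eta T+\mathbb EJ+1)+\mathbb E\sum_t\rho_t+2n\eta T+O(\sqrt{M^3T}\log T).$$

The last term is absorbed because $\eta T+\eta^{-2}\ge T^{2/3}$.

*Part (ii).* Constants now depend on $n$ and $M$. If earlier promises total at most $\Lambda$, the next player promises at most $\Lambda+M+n$. So all promises, and $H$, are bounded by a constant. The parameters satisfy $(n+1)\sum_{w>v}\eta_w\le\eta_v/4$.

Consider a round in which all the bounds $\bar\theta^w_t\ge\theta^w$ hold and no player after $v$ tests or has a miss. For $w>v$ and every profile $a$,

$$(g^w-\tau^w)(a)\le(\bar g^w-\hat\Delta^w)(a)\le(\bar g^w-\hat\Delta^w)(A)\le(g^w-\tau^w)(A)+n\eta_w+\beta^w,$$

where $\hat\Delta^w$ is the list posted by $w$. Since $F_{v+1}=\sum_{w>v}(g^w-\tau^w)$, it follows that

$$\gamma_{v+1}\le\sum_{w>v}(n\eta_w+\beta^w). \tag{10}$$

Call a round *bad* if some bound $\bar\theta^w_t\ge\theta^w$ fails, some $\beta^w$ exceeds $\eta_w$, or some player updates. Suppose that (3) holds for all players, which has probability at least $1-n/T$. Then there are no rounds of the first kind, and $O(\sqrt T\log^2T)$ of the second.

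In the cautious variant, (10) applies whenever $v$ updates. Using $\beta^w\le\eta_w+(\beta^w)^2/\eta_w$ in (9), her number $J_v$ of updates satisfies

$$\frac{\eta_v}4J_v\le\frac{M^2}{2\eta_v}+\sum_{w>v}\frac1{\eta_w}\sum_t(\beta^w_t)^2 .$$

The expected number of bad rounds is therefore $O(\sqrt T\log^2T)$.

Take a round that is not bad and in which no player after $v$ tests. None of $v,\dots,n$ has a miss, since the last one to do so would update. By (7) and (10), $\xi\rho\le\eta_v/4$.

Hence a round with $\rho>\eta_v$ is bad whenever $v$ tests and no later player does. Given everything that precedes the coin of $v$, this has probability at least $\eta_v/2$. The expected number of rounds with $\rho>\eta_v$ is thus $O(T^{3/4}\log^2T)$.

The expected number of rounds with any test is $O(T^{3/4})$. In a round that is not bad, has no test and has $\rho\le\eta_v$, inequality (8) gives $r^v\le(2n+2)\eta_v$. Summing proves the bound on $\mathbb ER^v$, and Theorem 4.5(i) gives the bound on $\mathbb ER^{\rm sw}$. ∎

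**Proof of Theorem 4.8.** The span of the functions (1) is invariant under relabeling each player's actions. These relabelings preserve the uniform distribution and act transitively on profiles. The quantity $\sum_j\psi_j(a)^2$ does not depend on the orthonormal basis, so it is constant in $a$ and equals its mean $M_v$.

By the Cauchy–Schwarz inequality, $\|\hat\theta^v-\theta^v\|_\infty$ is at most $\sqrt{M_v}$ times the Euclidean error on the coefficients. Each true coefficient lies in $[-1,1]$. Its estimate, before clipping and rounding, is unbiased with variance at most $2/T_0$. Since $\sum_vM_v\le M$, the total error $\delta=\sum_v\|\hat\theta^v-\theta^v\|_\infty$ satisfies

$$\mathbb E\delta\le M\big(\sqrt{2/T_0}+1/T\big).$$

Lemma 4.4 does not use the normalization in (1), so it applies to $\hat\theta$. During commitment, $U^v=\mu^v$ in the estimated game. With the moves held fixed, replacing $\hat\theta$ by $\theta$ changes each of $\max F_v$, $\max L_v$ and $U^v$ by at most $\delta$. Hence $r^v\le3\delta$.

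A round of exploration costs at most $2$, and a round of communication at most $2n+2$. Therefore

$$\mathbb ER^v\le2T_0+O(n^2M\log T)+3T\,\mathbb E\delta=O\big((MT)^{2/3}+n^2M\log T\big).$$

The welfare bound follows from Theorem 4.5(i). ∎

**Proof of Proposition 5.1.** Players $1$ and $2$ are principals of the $B$ other players, and there are no other links. Player $1$ gains $1$ if all agents play action $1$. Player $2$ gains $2/B$ otherwise. Each agent gains $1/B^2$ from playing action $1$. All other rewards are zero.

The welfare is $1+1/B$ when all agents play $1$, and below $3/B$ otherwise. Without transfers, no-regret agents play $1$ in all but $o(T)$ rounds.

With transfers, all players except player $1$ are covered, so $Z=\sum_{w\ge2}r^w\ge\gamma_2\ge0$. Let $p_w$ be the amount that player $1$ pays agent $w$, and let $p=\sum_wp_w$. Since $\mathrm{val}^1\ge0$, we have $r^1\ge p-\theta^1(A)$.

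If all agents play $1$, switching the action of $w$ shows that $\gamma_2\ge2/B-1/B^2-p_w$. Summing over $w$ gives $r^1+BZ\ge1-1/B$. In every other round, $r^1+BZ\ge0$. Sublinear regrets therefore allow only $o(T)$ rounds in which all agents play $1$. ∎

**Proof of Proposition 5.2.** By the proof of Lemma 4.4, it suffices to find an exact offer for each maximizer $a^\star$ of $F_v$. Let $b$ be the restriction of $a^\star$ to $C(v)$. For $S\subseteq C(v)$, put

$$f(S)=\max L_v-\max\{L_v(a):a^w\ge b^w\text{ for all }w\in S\}.$$

Then $f$ is nondecreasing and $f(\varnothing)=0$. Individual payments preserve supermodularity, so $L_v$ is supermodular. If $a$ and $a'$ attain the constrained maxima for $S$ and $S'$, then $a\vee a'$ is feasible for $S\cup S'$ and $a\wedge a'$ is feasible for $S\cap S'$. Hence $f$ is submodular.

Following Shapley (1971), let $p_w\ge0$ be the increment of $f$ when $w$ is added to the earlier agents of $v$. Submodularity gives $\sum_{w\in S}p_w\le f(S)$, with equality for $S=C(v)$. Offer $p_w$ to each agent $w$ for playing $b^w$.

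For any profile $a$, let $S$ be the set of agents who comply. Then

$$L_v(a)+\tau(a)\le L_v(a)+f(S)\le\max L_v .$$

Since $g^v$ is nondecreasing in the agents' actions, $a^\star$ maximizes $L_v$ subject to $a^{C(v)}\ge b$. So equality holds at $a^\star$, which is (4). ∎
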